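\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\BT}{\ensuremath{\mathsf{BT}}}
\newcommand{\JS}{\ensuremath{\mathsf{JS}}}
\newcommand{\NW}{\ensuremath{\mathsf{NW}}}
\newcommand{\BTp}{\ensuremath{\mathsf{BT}^{+}}}
\newcommand{\JSp}{\ensuremath{\mathsf{JS}^{+}}}
\newcommand{\Ru}[1]{\ensuremath{\mathsf{R}_{#1}}}
\newcommand{\Compress}{\ensuremath{\mathsf{Compress}}}
\newcommand{\Resolve}{\ensuremath{\mathsf{Resolve}}}
\newcommand{\Reset}{\ensuremath{\mathsf{Reset}}}
\newcommand{\Thin}{\ensuremath{\mathsf{Thin}}}
\newcommand{\Erase}{\ensuremath{\mathsf{Erase}}}
\newcommand{\ins}[3]{(#1\leftarrow_{#2}#3)}
\renewcommand{\phi}{\varphi}

\begin{document}

\title{Binary Trees versus Names: Lower Bounds for Cyclic Proofs in the Modal $\mu$-Calculus}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Binary Trees versus Names}
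\institute{}
\maketitle

\begin{abstract}
Dekker, Kloibhofer, Marti \& Venema derived the cyclic proof system \BT\ for the modal $\mu$-calculus from a determinization construction with binary trees. They bound the height of its proofs by $n^{O(mn)}$, for closure size $n$ and greatest even priority $m$, and note that the system \JS\ of Jungteerapanich and Stirling has the same bound. We show that the bound for \BT\ is attained for every even $m$ from $2$ up to a constant fraction of $n$. We then show that the two systems are incomparable: each has proofs of polynomial size for sequents that require height $n^{\Omega(n)}$ and size $2^{n^{\Omega(n)}}$ in the other. Both separations persist if the less efficient system may discard formulas and erase annotations. Finally, checking \BT\ proofs, for which they give a coNP bound, is P-complete.

\keywords{modal mu-calculus \and cyclic proofs \and proof complexity \and determinization of automata}
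\end{abstract}

\section{Introduction}

\paragraph{Annotated proofs}
In the system \NW\ of Niwi\'nski \& Walukiewicz \cite{NW96}, a derivation is a proof if each infinite branch carries a trace dominated by a greatest fixpoint. Annotated systems avoid reasoning about traces by storing in every sequent the state of a deterministic automaton for this condition. The system \JS\ \cite{Jun10,Sti14} is based on Safra's construction. Its formulas carry sequences of names, and a \emph{control} lists all names by age. Dekker, Kloibhofer, Marti \& Venema \cite{DKMV23} observed that other constructions yield other calculi. In their system \BT\ a formula carries one binary string for each even priority, and there is no control.

\paragraph{The cost of annotations}
Does the choice of construction matter for the size of proofs? The estimates in \cite{DKMV23} do not distinguish the two systems. For a valid sequent of closure size $n$ and greatest even priority $m$, they give height $n^{O(mn)}$ in both, to be read as $n^{O(n)}$ if $m=0$. As rules have at most two premises, the size is then at most $2^{n^{O(mn)}}$. One might hope to remove the factor $m$, because parity automata can be determinized with $2^{O(n\log n)}$ states \cite{CZ12}.

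Counting the states of an automaton does not answer these questions. A proof visits only some of the states. Its author also chooses the order of the rules, the formulas to drop and the places where cycles are closed.

\paragraph{Our contribution}
We prove the following. The lower bounds concern all proofs of explicit valid guarded sequents of closure size $\Theta(n)$.
\begin{enumerate}
\item For even $m$ with $2\le m\le n$, \BT\ may need height $n^{\Omega(mn)}$ and size $2^{n^{\Omega(mn)}}$ (Theorem~\ref{thm.tight}). The bound of \cite{DKMV23} is therefore optimal up to the constant in the exponent.
\item There are sequents with \JS\ proofs of size $O(n^3)$ that need height $n^{\Omega(n)}$ and size $2^{n^{\Omega(n)}}$ in \BT\ (Theorem~\ref{thm.JSshort}). There are also sequents with \BT\ proofs of size $O(n^2)$ that need such height and size in \JS\ (Theorem~\ref{thm.BTshort}).
\item Deciding whether a finite \BT\ derivation is a proof is P-complete (Theorem~\ref{thm.check}).
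\end{enumerate}
The sequents in the second item have $m\le2$, so each system meets its worst-case bound on sequents that are easy for the other. These two lower bounds also hold in relaxed systems with weakening and erasure of annotations. In \BT\ the obstacle is that two leaves of a tree, once separated, cannot be merged without giving up the progress they track. In \JS\ it is that the control compares the ages of unrelated names.

\paragraph{Related work}
Factorial lower bounds for determinization are classical \cite{Loe99}, and exact bounds are known \cite{CZ09,SV14}. The binary tree construction is close to that of Muller and Schupp, which was compared with Safra's in \cite{ATW06}. L\"oding \& Pirogov \cite{LP19} explain the difference between the two by the merging of sets of states. The additional cost of ordering nodes by age is familiar from determinization to parity automata \cite{SV14}. Our separations exploit these two known differences, and the work lies in showing that no proof can avoid them. Leigh \& Wehr \cite{LW23} point out that reset proofs are often much larger than proofs with a trace condition. We know of no earlier separation of \BT\ and \JS. The lists in our arguments are latest appearance records \cite{GH82}, which we enumerate as in Corbett \cite{Cor92}.

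\paragraph{Overview of paper}
Section~\ref{sec.prelim} recalls the systems and defines their relaxations. Section~\ref{sec.programs} introduces our sequents and a criterion for a proof to be large. The four theorems are proved in Section~\ref{sec.bounds}. Three auxiliary lemmas are proved in the appendix.

\section{Preliminaries}\label{sec.prelim}

\paragraph{Formulas}
We use the syntax of \cite{DKMV23}. The \emph{closure} of a sequent is generated by taking direct Boolean and modal subformulas and by unfolding $\eta x.\phi$ to $\phi[\eta x.\phi/x]$. For fixpoint formulas write $\xi<\xi'$ if they have the same closure and $\xi$ is a proper subformula of $\xi'$. We let $\Omega$ be the least assignment of natural numbers, called \emph{priorities}, that is strictly monotone for $<$ and even exactly on $\nu$-formulas. The greatest even priority is $\max_\Omega$. All our sequents are \emph{guarded}: every cycle in the closure passes through a modal formula.

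\paragraph{Cyclic derivations}
We read rules from conclusion to premise. The axioms of \NW\ are the sequents containing $\top$ or a pair $p,\bar p$. The rule \Ru{\lor} replaces $\phi\lor\psi$ by $\phi,\psi$, the rule \Ru{\land} has a premise for each conjunct, and \Ru{\mu} and \Ru{\nu} unfold a fixpoint. The rule \Ru{\Box} leads from $\Box\phi,\Diamond\Gamma,\Delta$ to $\phi,\Gamma$. Sequents are sets. Our lower bounds allow a Boolean or fixpoint rule to keep its principal formula, and our upper bounds never do so.

A \emph{cyclic derivation} is a finite derivation tree in which each leaf is an axiom or has a back edge to a proper ancestor with the same sequent, its \emph{companion}. Its \emph{size} is the number of nodes and its \emph{height} is that of the tree. A \emph{walk} follows tree edges and back edges. A set of nodes is \emph{strongly connected} if it is the set of nodes of a closed walk of positive length.

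Every annotated formula in a premise has at least one \emph{parent} in the conclusion, from which the rule produces or copies it. A \emph{trail} on a walk is a sequence of annotated formulas, one for each node, each a parent of the next. Annotations at the root are empty.

\paragraph{The system \BT}
A formula carries a binary string at each \emph{position} $k=0,2,\dots,\max_\Omega$. Strings and tuples of strings are ordered lexicographically. To \emph{clear} position $k$ of a formula is to replace its string by the minimal leaf at that position. This is the shortest string in $0^*$ that is not a proper prefix of a $k$-th string of the sequent. The Boolean and modal rules copy annotations. The other rules are as follows.
\begin{itemize}
\item Unfolding a formula of priority $k$ clears its positions greater than $k$. The rule \Ru{\nu} also appends $1$ to its $k$-th string, and $0$ to the $k$-th string of every side formula.
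\item \Resolve\ deletes the smaller of two annotated copies of a formula.
\item $\Compress_k^{sb}$, for a bit $b$, applies if some $k$-th string extends $s$ and all such strings extend $sb$. It deletes this bit $b$ from them. If $b=1$ it also requires $s\notin0^*$. We call $s$ the \emph{witness}.
\end{itemize}
\Resolve\ takes precedence over \Compress, and both take precedence over the other rules.

A pair $(k,s)$ is \emph{preserved} on a set $S$ of nodes if each node of $S$ has a $k$-th string extending $s$, and no $\Compress_k$ in $S$ has a proper prefix of $s$ as its witness. It \emph{progresses} on $S$ if $S$ contains a rule $\Compress_k^{s0^i1}$ with $i\ge0$. A cyclic derivation is a \emph{\BT\ proof} if on every strongly connected set some pair is preserved and progresses.

\paragraph{The system \JS}
We state Stirling's rules \cite{Sti14} in the same notation. Each $\nu$-formula has its own supply of \emph{names}. A sequent has a \emph{control}, which is a sequence of distinct names, and each formula carries a subsequence of it. Later names are called \emph{younger}. The Boolean and modal rules copy annotations, and names that occur in no annotation leave the control.
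\begin{itemize}
\item Unfolding $\xi$ deletes from its annotation the names of the $\nu$-formulas $\xi'>\xi$. The rule \Ru{\nu} then takes the first name of $\xi$ not in the control and appends it to the annotation and to the control.
\item \Thin\ deletes one of two annotated copies of a formula, chosen by an order that we shall not need.
\item $\Reset_\alpha$ applies if $\alpha$ occurs in some annotation and is followed, wherever it occurs in one, by another name of the same formula. It cuts these annotations off after $\alpha$.
\end{itemize}
\Thin\ and \Reset\ take precedence. A cyclic derivation is a \emph{\JS\ proof} if, on each path from a companion to one of its leaves, some name stays in the control and is reset.

\paragraph{Relaxed systems}
Both systems force a proof to annotate traces that it may never use. We want our separations to be independent of this. A rule for deleting names is also used by Afshari \& Leigh \cite{AL17}.

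\begin{definition}
The system \BTp\ extends \BT\ by weakening and by a rule \Erase, which clears one position of one formula. The rules \Resolve\ and \Compress\ keep their precedence, and the condition on proofs is unchanged.

The system \JSp\ extends \JS\ by weakening and by the deletion of arbitrary names from annotations. No rule takes precedence, \Ru{\nu} may use any name of its formula that is not in the control, and unused names may stay in the control until they are deleted. A cyclic derivation is a \JSp\ proof if on every strongly connected set some name is in all controls and is reset.
\end{definition}

\begin{lemma}\label{lem.relax}
Every \BT\ proof is a \BTp\ proof, and every \JS\ proof is a \JSp\ proof.
\end{lemma}

\begin{lemma}\label{lem.trail}
Every infinite walk in a \BTp\ or \JSp\ proof has a trail that unfolds $\nu$-formulas infinitely often. The trail can be chosen as follows.
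\begin{enumerate}
\item In \BTp, there is an even $k$ such that it unfolds formulas of priority $k$ infinitely often and its position $k$ is cleared only finitely often.
\item In \JSp, from some point on it carries a name $\alpha$ that is reset infinitely often. Between any two consecutive resets of $\alpha$ after that point, it acquires a name which it keeps until the second reset.
\end{enumerate}
If the root is guarded, every infinite walk therefore passes \Ru{\Box} infinitely often.
\end{lemma}

The next lemma is immediate from the rules, and we often use it without mention.

\begin{lemma}\label{lem.order}
In a sequent of a \BTp\ derivation no $k$-th string is a proper prefix of another. A $k$-th string in $0^*$ is thus the least one. Along trails on which position $k$ is not cleared, the following hold for the $k$-th strings.
\begin{enumerate}
\item Strict inequalities persist, and so does the presence of a $1$.
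\item Equalities and membership in $0^*$ persist until one of the trails unfolds a formula of priority $k$. Its string then contains a $1$ and exceeds the strings of the side formulas to which it was equal.
\end{enumerate}
\end{lemma}

\section{Register programs}\label{sec.programs}

\subsection{From programs to sequents}

Our sequents describe a machine whose registers hold trails. An instruction copies a trail from one register to another, and sends the copy through some fixpoints on the way.

Fix a finite ordered set $R$ of \emph{registers} and an even $m\ge0$. We use proposition letters $a_h,b_h,c_h,d_h$ for $h\in R$ and $e_0,\dots,e_{m+1}$. Put
\begin{align*}
\tau_h&=\mu t_h.\Bigl(d_h\lor(a_h\land\Diamond t_h)\lor\bigl(b_h\land\textstyle\bigvee_{k=0}^{m+1}(e_k\land x_k)\bigr)\Bigr),\\
X_0&=\nu x_0.\mu x_1.\cdots\nu x_m.\mu x_{m+1}.\textstyle\bigvee_{h\in R}(c_h\land\Diamond\tau_h).
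\end{align*}
For $k\le m$ let $X_{k+1}$ be the unfolding of $X_k$. Let $T_h$ be $\tau_h$ with each $x_k$ replaced by $X_k$. Then $\Omega(X_k)=k$ and $\Omega(T_h)=m+3$. The formulas on the cycle of the closure that leads from $T_h$ directly through $a_h\land\Diamond T_h$ and $\Diamond T_h$ back to $T_h$ are said to \emph{belong to} $h$.

An \emph{instruction} $\iota=\ins{j}{k}{i}$ has a \emph{target} $j\in R$, a \emph{source} $i\in R$ and a level $k\le m+1$. Its \emph{valuation} is
\[
V_\iota=\{b_i,e_k,c_j\}\cup\{a_h\mid h\ne j\}.
\]
We define
\[
[\iota]\phi=\Bigl(\bar b_i\lor\bar e_k\lor\bar c_j\lor\bigvee_{h<j}\bar a_h\lor\bigvee_{h>j}\bar a_h\Bigr)\lor\Box\phi .
\]
The first large disjunction is bracketed to the left and the second to the right, so that these have $O(|R|)$ subformulas over all $j$. Empty ones are omitted. For a word $w=\iota_1\cdots\iota_\ell$ let $[w]\phi=[\iota_1]\cdots[\iota_\ell]\phi$.

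\begin{definition}
A \emph{program} consists of a word $w_0$ of instructions and two disjoint finite sets $A,B$ of nonempty words, called \emph{macros}. Its sequent is
\[
\Phi=\Bigl\{X_0,\ \bigvee_{h\in R}\bar c_h\lor\Box[w_0]D\Bigr\},
\quad
D=\mu y.\nu z.\Bigl(\bigwedge_{h\in R}\bar d_h\land\bigwedge_{w\in A}[w]z\land\bigwedge_{w\in B}[w]y\Bigr).
\]
We omit $\nu z$ if $A$ is empty and $\mu y$ if $B$ is empty. Descendants of the second formula of $\Phi$ are \emph{driver formulas}. The $\nu$-formula among them, if there is one, is called $Z$.
\end{definition}

The sequent $\Phi$ is guarded. Its closure has at least $|R|$ and at most $O(|R|+m+\ell)$ elements, where $\ell$ is the number of distinct suffixes of $w_0$ and the macros.

\paragraph{The standard derivation}
Consider a sequent consisting of $[\iota]\phi$ and all $T_h$. Unfold all unguarded fixpoints and split all unguarded disjunctions as they appear. Apply \Ru{\land} exactly to the conjunctions $p\land\psi$ with $p\in V_\iota$. Their left premises are axioms. After $O(|R|+m)$ steps \Ru{\Box} leads to the sequent consisting of $\phi$ and all $T_h$. No formula is produced twice on the way, so \Resolve\ and \Thin\ will not apply.

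The \emph{standard derivation} starts from $\Phi$ in the same manner, with the valuation $\{c_h\mid h\in R\}$. It then executes $w_0$ and unfolds the fixpoints of $D$. The node it has reached is its only companion. There it splits the large conjunction. A premise with $\bar d_h$ is proved by decomposing $T_h$. For each macro it executes the instructions, unfolds the fixpoints of the driver and returns to the companion. Its strongly connected sets are thus the nonempty unions of these \emph{loops}.

\paragraph{Running a program in an arbitrary proof}
Let $\pi$ be any \BTp\ or \JSp\ proof of $\Phi$. A sequence of macros determines a walk from the root of $\pi$. The walk is divided into \emph{rounds}, each ending at the next premise of \Ru{\Box}. The first round has the valuation $V=\{c_h\mid h\in R\}$. It is followed by one round with $V=V_\iota$ for each instruction $\iota$ of $w_0$ and of the successive macros.

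At a conjunction in the driver, the walk moves towards the current macro. At any other conjunction $p\land\psi$ it takes the premise with $\psi$ if $p\in V$, and the one with $p$ otherwise. The nodes at which it completes $w_0$ or a macro are its \emph{checkpoints}.

\begin{lemma}\label{lem.run}
This walk is well defined, and every checkpoint contains every $T_h$. In a round for $\ins{j}{k}{i}$ the following hold.
\begin{enumerate}
\item For $h\ne j$, a trail from the start of the round to a formula belonging to $h$ starts at $T_h$ and passes only formulas belonging to $h$.
\item A trail through the whole round that ends in $T_j$ starts at $T_i$. The fixpoints it unfolds are $T_i,X_k,\dots,X_{m+1}$, in this order.
\end{enumerate}
\end{lemma}

\begin{proof}
Every literal that appears in a round is false under $V$, so the walk meets no axiom. By Lemma~\ref{lem.trail} it reaches \Ru{\Box}. The only box formula available is that of the driver, and the only diamond formulas are the $\Diamond T_h$. Hence the premise consists of the next driver formula and copies of some $T_h$.

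Items 1 and 2 follow from the choice of premises. The formula $\Diamond T_h$ is reached only through $a_h\land\Diamond T_h$ if $h\ne j$, and only through $c_j\land\Diamond T_j$ if $h=j$. The formulas $X_0,\dots,X_{m+1}$ are entered only through the conjunctions with $b_i$ and $e_k$.

Suppose that a checkpoint lacks $T_h$. Continue from it with $V=\{d_h\}$, moving towards $\bar d_h$ in the driver. All literals that appear are false under $V$, and no box formula appears. This gives an infinite walk without \Ru{\Box}, contrary to Lemma~\ref{lem.trail}. \qed
\end{proof}

\subsection{Proofs that record lists}

An \emph{$r$-state} on a finite set is an $r$-tuple of linear orders on it, viewed as lists. For $1\le l\le r$, the \emph{move} $(j,l)$ brings $j$ to the front of the lists $l,\dots,r$. If $r=1$ we just speak of the move $j$.

\begin{lemma}\label{lem.enum}
From any $r$-state on $q$ elements, some sequence of moves visits each of the $(q!)^r$ states exactly once.
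\end{lemma}

A back edge may occur in the middle of a round, where some registers cannot be read. The next definition allows for two such registers.

\begin{definition}\label{def.record}
A cyclic derivation \emph{records $r$ lists of length $n$} if there are
\begin{itemize}
\item an initial node and an initial $r$-state on $\{1,\dots,n\}$,
\item for each finite sequence of moves a walk from that node, each further move extending the walk by one segment, and
\item a \emph{reading}, which assigns $r$ binary relations to each annotated sequent,
\end{itemize}
with the following property. At every node of the segment of a move $(j,l)$, endpoints included, there is a $j^*$ such that the reading agrees with the current state on $\{1,\dots,n\}\setminus\{j,j^*\}$.
\end{definition}

The states before and after the move agree outside $j$, so either may be taken as the current one.

\begin{lemma}\label{lem.large}
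Let $n\ge15$, $q=\lfloor n/5\rfloor-2$ and $N=(q!)^r$. A cyclic derivation that records $r$ lists of length $n$ has height at least $N-2$ and size at least $2^{\lfloor(N-1)/4\rfloor}$.
\end{lemma}

\begin{proof}
Among the nodes on all the given walks choose $u$ of least depth. Fix a sequence of moves whose last segment contains $u$, and call the part of that segment from $u$ onwards \emph{stage $-1$}. No continuation leaves the subtree of $u$, as it would have to visit a proper ancestor of $u$.

Choose five disjoint groups of elements, each consisting of $q$ \emph{counters} and two \emph{flags}. For each group fix an enumeration of the states of its counters as in Lemma~\ref{lem.enum}. Number it $0,\dots,N-1$, starting with the state at the end of stage $-1$.

Let $M=\lfloor(N-1)/4\rfloor$. For each bit string $\gamma=\gamma_0\cdots\gamma_{M-1}$ continue with stages $s=0,\dots,N-2$. In stage $s$, advance the counters of each group from state $s$ to state $s+1$. If $s=4i$ with $i<M$, also bring flag number $\gamma_i$ of each group to the front of the last list. This defines a walk $W_\gamma$ from $u$ to some node $v_\gamma$.

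Suppose that a sequent occurs in stage $s$ of $W_\gamma$ and in stage $s'$ of $W_{\gamma'}$. Definition~\ref{def.record} excepts at most four elements for the two occurrences together, so some group is read correctly at both. Its counters are in state $s$ or $s+1$, and also in state $s'$ or $s'+1$. Hence
\begin{equation}\label{eq.close}
|s-s'|\le1 .
\end{equation}

A subtree can be entered from outside only by the tree edge into its root. So $W_\gamma$ traverses every edge of the tree path from $u$ to $v_\gamma$. Choose stages $s_1,\dots,s_\ell$ in which it traverses the successive edges of this path. By (\ref{eq.close}), neighbouring terms of
\[
-1,\ s_1,\ \dots,\ s_\ell,\ N-2
\]
differ by at most one. Thus each of $0,\dots,N-3$ occurs among the $s_i$, and $\ell\ge N-2$.

Finally let $v_\gamma=v_{\gamma'}$ and $i<M$. Some node of the tree path lies in stage $4i+2$ of $W_\gamma$. It also lies on $W_{\gamma'}$, by (\ref{eq.close}) in one of the stages $4i+1$, $4i+2$, $4i+3$. The order of the flags in a group that is read correctly at both occurrences gives $\gamma_i=\gamma'_i$. The $2^M$ nodes $v_\gamma$ are therefore distinct. \qed
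\end{proof}

For large $n$ we have $N=n^{\Omega(rn)}$, with an absolute implied constant.

\section{The complexity of \BT\ and \JS\ proofs}\label{sec.bounds}

In Theorems~\ref{thm.tight}--\ref{thm.BTshort}, $n$ is any sufficiently large integer.

\subsection{The height of \BT\ proofs}

When a position of a formula is cleared and then receives a $1$, the formula lands to the left of all older leaves. Each position therefore keeps a list, and the lists can be changed almost independently.

\begin{theorem}\label{thm.tight}
For each even $m$ with $2\le m\le n$ there is a valid guarded sequent, of closure size $\Theta(n)$ and with $\max_\Omega=m$, all of whose \BT\ proofs have height $n^{\Omega(mn)}$ and size $2^{n^{\Omega(mn)}}$. It has an \NW\ proof with $O(n^2)$ distinct subproofs.
\end{theorem}

\begin{proof}
Let $r=m/2$ and $R=\{0,\dots,n\}$. Let $w_0$ and $B$ be empty, and let $A$ consist of the single instructions
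\[
\ins{0}{m+1}{j},\qquad\ins{0}{2l-1}{0},\qquad\ins{j}{m+1}{0}
\qquad(1\le j\le n,\ 1\le l\le r).
\]
The standard derivation has size $O(n^2)$. Its unravelling is an \NW\ proof, because the driver provides a $\nu$-trace on every infinite branch. So $\Phi$ is valid \cite{NW96}.

We show that every \BT\ proof of $\Phi$ records $r$ lists on $\{1,\dots,n\}$. The move $(j,l)$ runs the three displayed macros in order. List $l$ is read by giving each register the greatest $2l$-th string of a formula belonging to it, and putting smaller strings first.

Consider the move $(j,l)$ and a register $h\notin\{0,j\}$. There is only one copy of $T_h$ at the start of a round, since \Resolve\ precedes \Ru{\Box}. By Lemma~\ref{lem.run}, the formulas belonging to $h$ descend from this copy and unfold only $T_h$. They therefore share one annotation, and strict inequalities between such registers persist throughout the move.

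The trail ending in $T_j$ starts at $T_j$. Apart from fixpoints of priority greater than $m$, it unfolds $X_{2l-1},\dots,X_m$. Its positions below $2l$ are not cleared, so there it keeps its place. Each position $2l'\ge2l$ is cleared for the last time at $X_{2l'-1}$ and receives a $1$ at $X_{2l'}$.

The first round of the walk puts a $1$ into all strings of all $T_h$. By the above, the strings of $T_1,\dots,T_n$ still contain a $1$ after every move. So clearing position $2l'$ makes the string of $j$ strictly smaller than those of the other registers in $\{1,\dots,n\}$. Hence $j$ goes to the front of the lists $l,\dots,r$. After the moves $(1,1),\dots,(n,1)$ all $r$ readings are linear orders. We take this checkpoint as the initial node and apply Lemma~\ref{lem.large}. \qed
\end{proof}

\subsection{Short proofs in \JS}

In the next program all registers regularly pass through the same $\nu$-formula. A reset then makes \JS\ forget the differences between them, whereas \BT\ remembers their order. To keep a \BTp\ proof from erasing this order, we let any register overwrite all the others.

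\begin{theorem}\label{thm.JSshort}
There is a guarded sequent, of closure size $\Theta(n)$ and with $\max_\Omega=0$, that has a \JS\ proof of size $O(n^3)$, while all its \BTp\ proofs have height $n^{\Omega(n)}$ and size $2^{n^{\Omega(n)}}$.
\end{theorem}

\begin{proof}
Let $m=0$ and $R=\{0,\dots,n\}$, and let $w_0$ and $A$ be empty. Put
\[
w=\ins{1}{0}{1}\cdots\ins{n}{0}{n}\ins{0}{0}{0},
\]
and let $B$ consist of the macros
\begin{align*}
\mathsf{copy}_j&=\ins{j}{1}{0}\,w &&(1\le j\le n),\\
\mathsf{flood}_h&=\ins{0}{1}{h}\ins{1}{1}{0}\cdots\ins{n}{1}{0}\,w &&(0\le h\le n).
\end{align*}
They have $O(n)$ distinct suffixes. The only $\nu$-formula is $X_0$.

\emph{Upper bound.}
We annotate the standard derivation according to \JS. The first round gives all $T_h$ the same name $\alpha$, and the control at the companion is $\alpha$. Instructions of level $1$ change no annotation. During $w$, each $T_h$ in turn receives an annotation $\alpha\beta_h$ with a new name $\beta_h$. No reset applies before the last modal step of $w$, since until then register $0$ supplies a formula annotated by $\alpha$ alone. After that step $\Reset_\alpha$ applies and restores the annotations and control of the companion. Every loop thus keeps and resets $\alpha$. There are $O(n)$ loops, each with $O(n)$ rounds of size $O(n)$.

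\emph{Lower bound.}
Take any \BTp\ proof. Annotations are single strings, and only \Erase\ clears them. Call an execution of $\mathsf{copy}_j$ \emph{clean} if every $T_h$ at its end is reached by a trail through the macro to which \Erase\ is not applied.

We claim that there is a finite sequence $H$ of macros such that, in every continuation of $H$ by copy macros, all the added executions are clean. Otherwise we can extend any finite sequence so that it ends with an execution that is not clean, say because of $T_h$, and then append $\mathsf{flood}_h$. By Lemma~\ref{lem.run}, every trail outside the driver that survives this macro enters it at $T_h$. Such a trail was therefore erased in the preceding macro. Repeating this gives an infinite walk on which every infinite trail outside the driver is erased infinitely often. The driver has no $\nu$-formula, so this contradicts Lemma~\ref{lem.trail}.

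Now compare registers at checkpoints by the strings of the formulas $T_h$. In a clean execution of $\mathsf{copy}_j$, the unerased trail ending in $T_h$ starts at $T_h$ if $h\ne j$, and at $T_0$ if $h=j$. So strict inequalities between registers other than $j$ persist, and $j$ ends up below every other register that was above $0$. Moreover $j$ ends up above $0$. Indeed their trails start with the same string, and that of $j$ unfolds $X_0$ first.

After $H\,\mathsf{copy}_1\cdots\mathsf{copy}_n$, the registers $1,\dots,n$ are thus linearly ordered and lie above $0$. Each further $\mathsf{copy}_j$ acts on them as the move $j$.

We use the reading by greatest strings from Theorem~\ref{thm.tight}, now at position $0$. Consider a node in an execution of $\mathsf{copy}_j$, and let $j^*$ be the target of its round. For $h\notin\{j,j^*\}$, all formulas belonging to $h$ descend from the single copy of $T_h$ at the start of the round. Each has either the string of the unerased trail of $h$ or a string in $0^*$. The greatest of these is the string of that trail, so the reading is correct outside $\{j,j^*\}$. The proof records one list of length $n$, and Lemma~\ref{lem.large} applies. \qed
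\end{proof}

\subsection{Short proofs in \BT}

For the converse we use $n$ independent pairs of registers. In \BT\ each pair lives in its own subtree. A \JSp\ proof can be forced to keep a recent name in every pair, and its control then orders these names by age.

\begin{theorem}\label{thm.BTshort}
There is a guarded sequent, of closure size $\Theta(n)$ and with $\max_\Omega=2$, that has a \BT\ proof of size $O(n^2)$, while all its \JSp\ proofs have height $n^{\Omega(n)}$ and size $2^{n^{\Omega(n)}}$.
\end{theorem}

\begin{proof}
Use the formulas of Section~\ref{sec.programs} with $m=0$ and $R=\{1,1',\dots,n,n'\}$. Put
\begin{align*}
w_0&=\ins{1}{0}{1}\ins{1'}{0}{1}\cdots\ins{n}{0}{n}\ins{n'}{0}{n},\\
\mathsf{renew}_j&=\ins{j'}{0}{j},\\
\mathsf{commit}_j&=\ins{j}{1}{j'}\ins{j'}{0}{j}.
\end{align*}
Let $A$ consist of the $n$ renewals and $B$ of the $n$ commits. Then $\Omega(D)=1$ and $\Omega(Z)=2$.

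\emph{Upper bound.}
We annotate the standard derivation according to \BT. Consider position $0$ first. After the first round the driver has the string $0$ and all $T_h$ have the string $1$. An instruction of level $1$ gives its target the string of its source. An instruction of level $0$ whose source has the string $s$ splits this leaf. The new copy gets $s1$, and the formulas that were at $s$ get $s0$. Every other leaf $t$ becomes $t0$ and is restored at once by $\Compress_0^{t0}$. If a modal step empties the old leaf of the target, one more compression follows, with the parent of that leaf as its witness.

It follows that after $w_0$ the formulas $T_j$ and $T_{j'}$ have the strings $u_j0$ and $u_j1$, where $u_j=10^{j-1}1$ for $j<n$ and $u_n=10^{n-1}$. The macros change these two strings as follows, and leave those of the other registers as they were:
\begin{align*}
\mathsf{renew}_j:&\quad(u_j0,u_j1)\to(u_j00,u_j01)\to(u_j0,u_j1),\\
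\mathsf{commit}_j:&\quad(u_j0,u_j1)\to(u_j1,u_j1)\to(u_j,u_j)\to(u_j0,u_j1).
\end{align*}
No witness is a proper prefix of any $u_i$, so all pairs $(0,u_i)$ are preserved on all loops. The second step of $\mathsf{commit}_j$ is $\Compress_0^{u_j1}$, so $(0,u_j)$ progresses on that loop.

At position $2$, the companion has the string $1$ on the driver and $0$ on all $T_h$. This remains so until the driver is unfolded at the end of a loop. After a renewal, unfolding $Z$ gives $11$ and $00$, which are compressed to $1$ and $0$. So $(2,1)$ is preserved and progresses on each renewal loop. After a commit, unfolding $D$ and compressing makes all these strings empty, and unfolding $Z$ restores $1$ and $0$.

All loops therefore return to the annotated sequent of the companion. A union of loops satisfies the \BT\ condition with $(0,u_j)$ if it contains $\mathsf{commit}_j$, and with $(2,1)$ if it contains no commit. The proof has $O(n)$ rounds of size $O(n)$.

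\emph{Lower bound.}
Take any \JSp\ proof. For a finite sequence $H$ of macros, let $P(H)$ be the set of pairs $(\alpha,\beta)$ such that $\beta$ is equal to or younger than $\alpha$, and both occur in the annotation of one copy of an unprimed $T_j$ at the last checkpoint. During a renewal the trails of the unprimed registers acquire no names, so $P$ can only shrink. Call $H$ \emph{stable} if no continuation by renewals changes $P$. As $P(H)$ is finite, every $H$ has a stable continuation by renewals.

\smallskip\noindent
\emph{Claim 1. If $H$ is stable and $(\alpha,\alpha)\in P(H)$, then $\alpha$ is not reset during any sequence of renewals following $H$.}

Suppose it is reset in one of them. At the end of that renewal some unprimed $T_j$ still carries $\alpha$. At the reset, the ancestor of this formula carried $\alpha$ and a younger name $\beta$. So $(\alpha,\beta)$ was in $P$ before the renewal. Immediately after the reset no annotation contains both names, so the pair is not in $P$ after the renewal. This contradicts stability.

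\smallskip
Call $j'$ \emph{stamped} after $H$ if, at the last checkpoint, some copy of $T_{j'}$ carries a name introduced in the most recent round with target $j'$.

\smallskip\noindent
\emph{Claim 2. There is an $H$ such that all of $1',\dots,n'$ are stamped after every continuation of $H$ by renewals, including the empty one.}

Suppose not. We build an infinite sequence of macros in blocks. A block begins with renewals that make the sequence stable. Its \emph{stable part} then consists of $\mathsf{renew}_1\cdots\mathsf{renew}_n$ and further renewals, after which some $j'$ is not stamped. The block ends with $\mathsf{commit}_j$.

Take a trail and a name $\alpha$ as in Lemma~\ref{lem.trail}. The trail does not lie in the driver, whose names are names of $Z$ and are deleted when $D$ is unfolded after each commit. Consider a late round in which the trail acquires a name $\beta$ that it keeps until the next reset of $\alpha$. This is a round for some $\ins{j'}{0}{j}$.

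The trail unfolds $X_0$ again later. It must therefore leave $j'$ through a $\mathsf{commit}_j$ before $j'$ is overwritten. So our round is the last one with target $j'$ before this commit, and it lies in the stable part of the block of that commit. At the start of the round the trail is at $T_j$ and carries $\alpha$, whence $(\alpha,\alpha)\in P$. At the end of the stable part it no longer carries $\beta$, because $j'$ is not stamped. Hence $\alpha$ was reset within the stable part. This contradicts Claim 1.

\smallskip
Start at the checkpoint given by Claim 2 and let $\mathsf{renew}_j$ be the move $j$. The state lists the numbers $j$ by the most recent round with target $j'$, latest first. To read a sequent, give $j$ the youngest name on a formula belonging to $j'$, and put younger names first.

Consider a node in $\mathsf{renew}_i$ and some $j\ne i$. By Lemma~\ref{lem.run}, no name on a formula belonging to $j'$ was introduced after the most recent round with target $j'$. Some such name was introduced in that round, since $j'$ is still stamped at the end of $\mathsf{renew}_i$. The control orders names by the time of their introduction, so the reading is correct outside $\{i\}$. Lemma~\ref{lem.large} completes the proof. \qed
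\end{proof}

\begin{remark}
Sharing subproofs does not remove the separations. By (\ref{eq.close}), a proof that records $r$ lists contains at least $N/2$ different sequents, and the arguments leading to this count do not use the tree shape. If proofs may be arbitrary finite graphs, with the same conditions on strongly connected sets, they still need $n^{\Omega(mn)}$ nodes in Theorem~\ref{thm.tight} and $n^{\Omega(n)}$ nodes in Theorems~\ref{thm.JSshort} and~\ref{thm.BTshort}.
\end{remark}

\subsection{Checking \BT\ proofs}

Proof checking for \BT\ is placed in coNP in \cite{DKMV23}. The usual emptiness test for Streett conditions \cite{EL87} improves this to polynomial time, and the register pairs above give a matching lower bound.

\begin{theorem}\label{thm.check}
Deciding whether a given finite \BT\ derivation is a \BT\ proof is P-complete under logspace reductions.
\end{theorem}

\begin{proof}
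For each maximal strongly connected set $S$, search the polynomially many pairs $(k,s)$ occurring in $S$ for one that is preserved and progresses. Reject if there is none. Otherwise the pair serves every strongly connected subset of $S$ that contains a node at which it progresses. Delete these nodes and repeat on the rest of $S$. This takes polynomial time.

For hardness, it is P-complete to decide whether an atom $g$ is derivable from a set of definite Horn clauses \cite{JL76}. Add the clauses $g\to p$ for all atoms $p$. Now every atom is the head of a clause, and the question is whether all atoms are derivable.

Number the clauses $1,\dots,n$, and take the registers and $w_0$ of Theorem~\ref{thm.BTshort}. Let $A$ be empty, and let $B$ have one macro for each atom $p$. It executes $\ins{j'}{0}{j}$ for each clause $j$ with $p$ in its body, and $\ins{j'}{0}{j'}$ for each clause $j$ with head $p$.

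Both instructions restore the strings $u_j0$ and $u_j1$. The annotated standard derivation is thus a cyclic \BT\ derivation, and its explicit description lets us compute it in logarithmic space. The first instruction ends with $\Compress_0^{u_j0}$, whose witness $u_j$ prevents $(0,u_j1)$ from being preserved. The second ends with $\Compress_0^{u_j11}$, at which exactly the pair $(0,u_j1)$ progresses. All other compressions on the loops just remove a $0$ appended to a leaf.

So the union of the loops for a set $U$ of atoms satisfies the \BT\ condition iff some clause has its head in $U$ and its body disjoint from $U$. If all atoms are derivable, then for every nonempty $U$ the clause that first derives an element of $U$ is such a clause. Otherwise there is no such clause for the set of underivable atoms. \qed
\end{proof}

\section{Conclusions and Future Work}

The choice of a determinization construction can change the size of the shortest cyclic proof from polynomial to doubly exponential, and between \BT\ and \JS\ this happens in both directions. For \BT\ we have also matched the known upper bound on height and determined the complexity of proof checking.

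Two questions remain. First, the proof of Theorem~\ref{thm.tight} relies on the absence of \Erase. For \BTp\ we have shown only the lower bound $n^{\Omega(n)}$ on height, and we leave open how its worst case depends on $m$.

Second, our examples suggest that an efficient calculus should be able to merge sets of traces without keeping a global order of age. The construction of L\"oding \& Pirogov \cite{LP19} treats merging as a choice. It would be interesting to know whether leaving that choice to the prover leads to a natural calculus that polynomially simulates both \BT\ and \JS.

\begin{thebibliography}{99}

\bibitem{AL17}
Afshari, B., Leigh, G.E.: Cut-free completeness for modal mu-calculus. In: LICS 2017. IEEE (2017)

\bibitem{CZ12}
Cai, Y., Zhang, T.: Can nondeterminism help complementation? In: GandALF 2012. EPTCS, vol.~96, pp.~57--70 (2012)

\bibitem{CZ09}
Colcombet, T., Zdanowski, K.: A tight lower bound for determinization of transition labeled B\"uchi automata. In: ICALP 2009. Springer (2009)

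\bibitem{Cor92}
Corbett, P.F.: Rotator graphs: an efficient topology for point-to-point multiprocessor networks. IEEE Trans. Parallel Distrib. Syst. \textbf{3}(5), 622--626 (1992)

\bibitem{DKMV23}
Dekker, M., Kloibhofer, J., Marti, J., Venema, Y.: Proof systems for the modal $\mu$-calculus obtained by determinizing automata. In: TABLEAUX 2023. Springer (2023). arXiv:2307.06897

\bibitem{EL87}
Emerson, E.A., Lei, C.L.: Modalities for model checking: branching time logic strikes back. Sci. Comput. Program. \textbf{8}(3), 275--306 (1987)

\bibitem{GH82}
Gurevich, Y., Harrington, L.: Trees, automata, and games. In: STOC 1982, pp.~60--65. ACM (1982)

\bibitem{JL76}
Jones, N.D., Laaser, W.T.: Complete problems for deterministic polynomial time. Theor. Comput. Sci. \textbf{3}, 105--117 (1976)

\bibitem{Jun10}
Jungteerapanich, N.: Tableau systems for the modal $\mu$-calculus. Ph.D. thesis, University of Edinburgh (2010)

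\bibitem{LW23}
Leigh, G.E., Wehr, D.: From GTC to Reset: generating reset proof systems from cyclic proof systems. arXiv:2301.07544 (2023)

\bibitem{Loe99}
L\"oding, C.: Optimal bounds for transformations of $\omega$-automata. In: FSTTCS 1999. Springer (1999)

\bibitem{LP19}
L\"oding, C., Pirogov, A.: Determinization of B\"uchi automata: unifying the approaches of Safra and Muller-Schupp. In: ICALP 2019. LIPIcs (2019)

\bibitem{NW96}
Niwi\'nski, D., Walukiewicz, I.: Games for the $\mu$-calculus. Theor. Comput. Sci. \textbf{163}, 99--116 (1996)

\bibitem{SV14}
Schewe, S., Varghese, T.: Determinising parity automata. arXiv:1401.5394 (2014)

\bibitem{ATW06}
Schulte Althoff, C., Thomas, W., Wallmeier, N.: Observations on determinization of B\"uchi automata. Theor. Comput. Sci. \textbf{363}(2), 224--233 (2006)

\bibitem{Sti14}
Stirling, C.: A tableau proof system with names for modal mu-calculus. In: HOWARD-60. EPiC Series in Computing, vol.~42, pp.~306--318 (2014)

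\end{thebibliography}

\appendix
\section{Appendix}

\subsection{The relaxed systems}

The next two arguments adapt the usual soundness proofs \cite{Jun10,Sti14,DKMV23}.

\begin{proof}[of Lemma~\ref{lem.relax}]
The claim for \BT\ is immediate. In a \JS\ proof, consider a path from a companion to a leaf on which $\alpha$ is kept and reset. The prefix of the control ending in $\alpha$ can only lose names along the path, and it is the same at both ends. So it is constant, and we call it the invariant of the path.

A strongly connected set is a connected union of such paths. If two paths meet, one invariant is a prefix of the other. A shortest invariant in the union is therefore a prefix of all of them. Its last name lies in every control and is reset. \qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem.trail}]
The nodes visited infinitely often form a strongly connected set. We discard a finite part of the walk so that only these nodes remain. A trail on the remaining walk extends backwards by choosing parents.

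In \JSp, some name $\alpha$ now stays in the control and is reset infinitely often. It is never introduced again, so a formula carrying $\alpha$ has a parent carrying $\alpha$. K\"onig's Lemma gives an infinite trail carrying $\alpha$. This trail has a younger name just before each reset of $\alpha$ and none just after. Item 2 follows, since only \Ru{\nu} adds names.

In \BTp, some pair $(k,s)$ is now preserved and progresses infinitely often. Progress implies $s\notin0^*$. Call a formula \emph{marked} if its $k$-th string extends $s$. A marked formula does not arise by clearing position $k$. Its parent is marked as well. For \Ru{\nu} this holds because no $k$-th string of the conclusion is a proper prefix of $s$, and for $\Compress_k$ because the witness is not one.

Group the marked formulas of a sequent into \emph{classes} by their $k$-th strings. By Lemma~\ref{lem.order}, classes keep their order along the walk and never merge, although they may vanish. When \Ru{\nu} unfolds a marked formula of priority $k$, we regard the result as the founder of a new class. This class is a \emph{child} of the class of the principal formula. It lies immediately to the right of that class, or takes its place if that class vanishes. No other step creates a class.

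The string of a class never gains a $1$, and each progress step deletes a $1$ from the string of the leftmost class. So no class is leftmost forever. Infinitely many classes are thus leftmost at some time, and each of them eventually vanishes. So do their ancestors, which lie to their left for as long as they exist. A class that vanishes has finitely many children, and there are finitely many classes at the start. K\"onig's Lemma now gives an infinite chain of classes, each a child of the previous one.

Every member of a new class descends from its founder within that class. The founders along the chain therefore lie on one trail of marked formulas. This trail unfolds formulas of priority $k$ infinitely often, and its position $k$ is not cleared. \qed
\end{proof}

\subsection{Enumerating lists}

\begin{proof}[of Lemma~\ref{lem.enum}]
The case $r=1$ is due to Corbett \cite{Cor92}, and we include an induction on $q$. There is nothing to prove for $q=1$. Otherwise write the list as $a\,b\,w$, with elements $a,b$ and a word $w$. Moving the last element to the front $q-1$ times visits all rotations of the list and ends in $b\,w\,a$. Moving an element $c$ of $w$ to the front then gives $c\,b\,w'a$, where $w'$ is $w$ without $c$.

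The element $b$ is second again, and the word that follows it cyclically has changed from $wa$ to $w'ac$. That is, $c$ has been moved to the end. By the mirror image of the induction hypothesis, such changes can visit each of the $(q-1)!$ words once. Different words give disjoint sets of rotations, so each of the $q!$ lists is visited once.

For $r>1$, enumerate the first list by moves $(j,1)$. At each of its values enumerate the remaining $r-1$ lists by induction, starting from their current state. The moves used for this leave the first list unchanged. \qed
\end{proof}

\end{document}
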